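\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\newcommand{\bop}{\mathbin{\bar{\oplus}}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\nn}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mA}{\bb{A}}
\newcommand{\mB}{\bb{B}}
\newcommand{\mC}{\bb{C}}
\newcommand{\mD}{\bb{D}}
\newcommand{\mE}{\bb{E}}
\newcommand{\mG}{\bb{G}}
\newcommand{\mI}{\bb{I}}
\newcommand{\mJ}{\bb{J}}
\newcommand{\mK}{\bb{K}}
\newcommand{\mL}{\bb{L}}
\newcommand{\mP}{\bb{P}}
\newcommand{\mQ}{\bb{Q}}
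\newcommand{\mS}{\bb{S}}
\newcommand{\mU}{\bb{U}}
\newcommand{\mW}{\bb{W}}
\newcommand{\mX}{\bb{X}}
\newcommand{\zero}{\bb{0}}

\title{Hamiltonian Operator Inference and the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A short proof is given of the theorem of Gruber and Tezaur which converts symmetry-constrained operator inference into a linear system. One application of the parallelogram law describes every solution of this system, so that equivalence and uniqueness are read from the same identity, without derivatives, multipliers, or matrix factorizations. The description also shows that the original uniqueness statement needs a qualification, and the exceptional cases are determined exactly. Convergence of the inferred Hamiltonian operators is recovered as well, with explicit bounds which hold for any orthonormal reduced basis.
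\end{abstract}

\maketitle

\section{Introduction}

Reduced order models (ROMs) are often needed for simulations whose source code cannot be opened. Operator Inference (OpInf) \cite{PW} meets this need by fitting the reduced operators to snapshot data. When the full order model (FOM) is Hamiltonian, the fit should respect a symmetry: the matrix of a quadratic energy is symmetric, and a Poisson matrix is skew-symmetric. This leads to the problem
\begin{equation}\label{eq:P}
\min_{\mD\in\mathbb{R}^{N\times N}}\nn{\mC-\mA\mD\mB}^2\quad\text{s.t.}\quad \mD\T=\pm\mD,
\end{equation}
where $\mA\in\mathbb{R}^{N\times N}$ and $\mB,\mC\in\mathbb{R}^{N\times n_s}$ are given and $\nn{\cdot}$ is the Frobenius norm. The central result of Gruber and Tezaur \cite[Theorem 3.1]{GT} relates \eqref{eq:P} to the linear system
\begin{equation}\label{eq:V}
\left(\mA\T\mA\bop\mB\mB\T\right)\vect\mD=\vect\left(\mA\T\mC\mB\T\pm\mB\mC\T\mA\right),
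\end{equation}
where $\bb{Y}\bop\bb{Z}=\bb{Y}\otimes\bb{Z}+\bb{Z}\otimes\bb{Y}$. It makes three assertions:
\begin{itemize}
\item[(a)] each solution of \eqref{eq:P} solves \eqref{eq:V};
\item[(b)] \eqref{eq:P} has a unique solution exactly when \eqref{eq:V} does;
\item[(c)] uniqueness holds if $\mA$ and $\mB$ have maximal rank.
\end{itemize}
The purpose of this note is to simplify the proof of this result. Since \eqref{eq:P} is older than OpInf, the existing approaches are reviewed first.\\

\noindent{\bf Factorizations and optimality conditions.} With one coefficient matrix equal to the identity, the symmetric case of \eqref{eq:P} is the symmetric Procrustes problem, which Higham \cite{Hig} analyzes through the singular value decomposition (SVD) and through its normal equations. For the two-sided problem, Liao and Lei \cite{LL} combine the projection theorem with the generalized SVD and the canonical correlation decomposition, and Li and Lim \cite{LiLim} give closed-form solutions for both signs using the generalized SVD. The proof in \cite{GT} needs no factorization. It differentiates a Lagrangian, eliminates a matrix of multipliers, substitutes the constraint, and treats uniqueness separately by convexity and a rank formula.\\

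\noindent{\bf Paired equations.} The work closest to the present argument appends to $\mA\mD\mB=\mC$ its transposed copy $\mB\T\mD\mA\T=\pm\mC\T$. For consistent equations this device goes back at least to Khatri and Mitra \cite{KM}. In the least-squares setting, the matrix form of \eqref{eq:V} with the plus sign underlies the iterative method of Peng \cite{Peng}, and the stacked matrix in \eqref{eq:K} below appears, for both signs, in \"Ozdemir and Sarduvan \cite[Section 4]{OS}. The pairing is therefore not new. What is added here is the observation that the paired residual separates exactly, by the parallelogram law, into a term depending on the symmetric part of $\mD$ and a term depending on its skew-symmetric part.\\

\noindent{\bf Convergence of inferred operators.} Convergence to the intrusive operators is studied in \cite{PW} for generic OpInf, in \cite{SWK} for a class of canonical Hamiltonian systems, and in \cite[Theorems 4.4 and 4.5]{GT} for the methods considered here. Rettberg \textit{et al.} \cite{Ret} express the operator error of unconstrained linear OpInf through the residual of the intrusive operator. The estimates below apply the same standard principle in the presence of a constraint.\\

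\noindent{\bf Contributions of this note.} The following are provided.
\begin{itemize}
\item A proof of \cite[Theorem 3.1]{GT} from the single identity \eqref{eq:key}, which yields the entire solution set of \eqref{eq:V} with no rank hypothesis.
\item The exact range of validity of (b) and (c). In (c), ``maximal rank'' must mean rank $N$. Assertion (b) always holds if the unknown in \eqref{eq:V} keeps its symmetry constraint. Without that constraint it holds for the plus sign, but has exceptions for the minus sign, all of which are identified.
\item A direct proof of both convergence theorems in \cite{GT}, which also removes the need for a cotangent lift basis in the canonical case.
\end{itemize}

Section~\ref{sec:pre} fixes notation and recalls the inference problems of interest. The main proof occupies Section~\ref{sec:main}, convergence is treated in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} concludes.

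\section{Preliminaries}\label{sec:pre}

\subsection{Ordinary Least Squares}
The operator $\vect$ stacks the columns of a matrix, and so preserves the norm $\nn{\cdot}$. The usual rules for transposing and multiplying Kronecker products will be used, along with $\vect(\mA\mD\mB)=(\mB\T\otimes\mA)\vect\mD$ (see, e.g., \cite{VL}). The only fact needed about minimization is the textbook one, which involves no constraint.

\begin{lemma}\label{lem:ls}
For any real matrix $\mK$ and vector $\bb{c}$ of compatible size, the normal equation $\mK\T\mK\bb{d}=\mK\T\bb{c}$ is solvable. Its solutions are exactly the minimizers of $\nn{\bb{c}-\mK\bb{d}}$, and they share the same value of $\mK\bb{d}$.
\end{lemma}

\begin{proof}
The equation says that $\mK\bb{d}$ is the orthogonal projection of $\bb{c}$ onto $\ran\mK$. By the Pythagorean theorem, this projection is the unique point of $\ran\mK$ nearest to $\bb{c}$.
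\end{proof}

\subsection{Hamiltonian Operator Inference}\label{subsec:hopinf}
The following material is used only in Section~\ref{sec:analysis}. Consider the FOM $\dot{\bb{x}}=\mL\nabla H(\bb{x})$ on $\mathbb{R}^N$, where $H$ is continuously differentiable and $\mL=-\mL\T$ is constant. In the canonical case, $\mL=\mJ$ is the standard symplectic matrix, which is orthogonal, and $H(\bb{x})=\frac12\bb{x}\T\mQ\bb{x}+f(\bb{x})$ with $\mQ=\mQ\T$ and $f$ known.

Let $\mX\in\mathbb{R}^{N\times n_s}$ contain snapshots of the state, let $\mG=\nabla H(\mX)$ be evaluated column by column, and let $\mX_t$ approximate the velocities $\dot{\mX}=\mL\mG$. For a basis $\mU\in\mathbb{R}^{N\times n}$ with orthonormal columns, write $\mP=\mU\mU\T$, $\mP^\perp=\mI-\mP$, and $\hat{\mJ}=\mU\T\mJ\mU$. The noncanonical and canonical algorithms of \cite{GT} solve \eqref{eq:V} in dimension $n$, with $\mA=\mI$ and the following data:
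\[
\begin{array}{l|cccc}
 & \text{sign} & \mB & \mC & \text{output}\\ \hline
\text{NC-H-OpInf}\rule{0pt}{2.8ex} & - & \mU\T\mG & \mU\T\mX_t & \hat{\mL}\\
\text{C-H-OpInf} & + & \mU\T\mX & \hat{\mJ}\T\mU\T\mX_t-\mU\T\nabla f(\mX) & \hat{\mQ}
\end{array}
\]
The outputs are meant to approximate the intrusive operators $\bar{\mL}=\mU\T\mL\mU$ and $\bar{\mQ}=\mU\T\mQ\mU$.

\section{Symmetry-Constrained Operator Inference}\label{sec:main}

Fix a sign, and call $\mD$ \emph{admissible} if $\mD\T=\pm\mD$. Every square matrix splits uniquely as
\[
\mD=\mS+\mW,\qquad \mS\T=\pm\mS,\qquad \mW\T=\mp\mW,
\]
and then $\pm\mD\T=\mS-\mW$. In the main result, the unknown in \eqref{eq:V} ranges over all of $\mathbb{R}^{N\times N}$.

\begin{theorem}\label{thm:main}
For any $\mA\in\mathbb{R}^{N\times N}$ and $\mB,\mC\in\mathbb{R}^{N\times n_s}$, both \eqref{eq:P} and \eqref{eq:V} are solvable, and the following hold.
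\begin{enumerate}
\item[(i)] The matrix $\mD=\mS+\mW$ solves \eqref{eq:V} if and only if $\mS$ solves \eqref{eq:P} and $\mA\mW\mB=\zero$. In particular, the solutions of \eqref{eq:P} are exactly the admissible solutions of \eqref{eq:V}.
\item[(ii)] If $\rank\mA=\rank\mB=N$, then \eqref{eq:P} and \eqref{eq:V} have the same unique solution.
\item[(iii)] Otherwise \eqref{eq:V} has infinitely many solutions, and for the plus sign so does \eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
The pair of equations $\mA\mD\mB=\mC$, $\mB\T\mD\mA\T=\pm\mC\T$ reads $\mK\vect\mD=\bb{c}$, where
\begin{equation}\label{eq:K}
\mK=\begin{pmatrix}\mB\T\otimes\mA\\ \mA\otimes\mB\T\end{pmatrix},\qquad
\bb{c}=\begin{pmatrix}\vect\mC\\ \pm\vect(\mC\T)\end{pmatrix}.
\end{equation}
Since $\mK\T\mK=\mA\T\mA\bop\mB\mB\T$ and $\mK\T\bb{c}=\vect(\mA\T\mC\mB\T\pm\mB\mC\T\mA)$, its normal equation is \eqref{eq:V}. Transposing the second residual and applying the parallelogram law gives
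\begin{equation}\label{eq:key}
\begin{split}
\nn{\bb{c}-\mK\vect\mD}^2&=\nn{\mC-\mA(\mS+\mW)\mB}^2+\nn{\mC-\mA(\mS-\mW)\mB}^2\\
&=2\nn{\mC-\mA\mS\mB}^2+2\nn{\mA\mW\mB}^2.
\end{split}
\end{equation}
As $\mS$ and $\mW$ vary independently, this is minimal exactly when $\mS$ solves \eqref{eq:P} and $\mA\mW\mB=\zero$. By Lemma~\ref{lem:ls}, solvability and (i) follow.

If both ranks are $N$, then $\mD\mapsto\mA\mD\mB$ is injective, and hence so is $\mK$. Thus \eqref{eq:V} has only one solution, and (i) gives (ii). Otherwise some $\bb{v}\neq\zero$ satisfies $\mA\bb{v}=\zero$ or $\bb{v}\T\mB=\zero$. Adding a multiple of the symmetric matrix $\bb{v}\bb{v}\T$ to $\mD$ then changes neither $\mA\mS\mB$ nor $\mA\mW\mB$, and (i) gives (iii).
\end{proof}

\begin{remark}
The result is elementary, so it is worth saying where the saving lies. An optimality condition for \eqref{eq:P}, whether obtained from multipliers or from the projection theorem, concerns admissible matrices only. A second argument is then required for \eqref{eq:V} as an $N^2\times N^2$ system, whose matrix is a sum of two Kronecker products. Pairing the equations has the opposite drawback: it discards the constraint, which must be restored by checking that symmetrization preserves solutions and then comparing the constrained and unconstrained minima. Identity \eqref{eq:key} replaces these steps, because its left side is the objective belonging to \eqref{eq:V} and its right side displays the objective of \eqref{eq:P}.
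\end{remark}

\subsection{Relation to the Original Statement}
Part (i) contains assertion (a) and its converse for admissible matrices. It also gives (b) for both signs when the unknown in \eqref{eq:V} is required to be admissible, since the two solution sets are then equal. Part (ii) is (c), with maximal rank understood as rank $N$. When the unknown in \eqref{eq:V} is unrestricted, (ii) and (iii) give all of (b) for the plus sign. For the minus sign, they show that uniqueness in \eqref{eq:V} implies uniqueness in \eqref{eq:P}.

The remaining readings are false. To see this, take $N=2$, $n_s=1$, $\mA=\mI$, and $\mB=\bb{e}_1$, so that the matrix of \eqref{eq:V} is the singular matrix $\mathrm{Diag}(2,1,1,0)$.
\begin{itemize}
\item For the plus sign, the entry $D_{22}$ is free in \eqref{eq:P}, although $\mB$ has the largest rank its shape allows. Hence (c) needs $\rank\mB=N$.
\item For the minus sign, $\mD=d\,(\bb{e}_2\bb{e}_1\T-\bb{e}_1\bb{e}_2\T)$ and the objective $\nn{\mC-d\,\bb{e}_2}^2$ has a unique minimizer. Hence \eqref{eq:P} can be uniquely solvable while the unrestricted system \eqref{eq:V} is not.
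\end{itemize}
The next result locates every exception of the second kind, apart from the trivial case $N=1$, where only $\mD=\zero$ is skew-symmetric. It is not used elsewhere, and is proved in the Appendix.

\begin{proposition}\label{prop:skew}
For $N\geq2$ and the minus sign, \eqref{eq:P} is uniquely solvable if and only if
\[
\rank\mA\geq N-1,\qquad \rank\mB\geq N-1,\qquad \ker\mA\cap\ker\mB\T=\{\zero\}.
\]
\end{proposition}

The unrestricted form of (b) therefore fails precisely when these conditions hold and at least one of the ranks equals $N-1$. This causes no difficulty for the inference itself: by (i), the skew-symmetric part of any solution of \eqref{eq:V} is the desired operator.

\section{Analysis}\label{sec:analysis}

It remains to compare the operators inferred in Section~\ref{subsec:hopinf} with the intrusive ones. As $\Delta t\to0$, the snapshots may either be held fixed or be the samples $\bb{x}(i\Delta t)$, $0\leq i\Delta t\leq T$, of a fixed trajectory. The hypotheses are those of \cite{GT}.

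\begin{assumption}\label{asmp:dt}
The largest column norm $\delta$ of $\mX_t-\dot{\mX}$ tends to zero with $\Delta t$.
\end{assumption}

\begin{assumption}\label{asmp:rank}
Both $\mX$ and $\mG$ have rank $N$.
\end{assumption}

The further hypothesis in \cite{GT} that $\mP^\perp\to\zero$ as $n\to N$ is automatic here, since $\mP^\perp=\zero$ for $n=N$. Below, $\norm{\cdot}$ is the spectral norm and $\sigma(\mB)=\min_{\nn{\bb{v}}=1}\nn{\mB\T\bb{v}}$, which is positive exactly when $\mB$ has full row rank. Since $\mU$ preserves lengths, $\sigma(\mU\T\mB)\geq\sigma(\mB)$.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{asmp:rank}, and for any basis $\mU$ with orthonormal columns, the operators $\hat{\mL}$ and $\hat{\mQ}$ are uniquely defined and satisfy
\begin{align}
\sigma(\mU\T\mG)\,|\hat{\mL}-\bar{\mL}|&\leq|\mX_t-\dot{\mX}|+\norm{\mL}\,|\mP^\perp\mG|,\label{eq:nc}\\
\sigma(\mU\T\mX)\,|\hat{\mQ}-\bar{\mQ}|&\leq|\mX_t-\dot{\mX}|+|\mP^\perp\dot{\mX}|+\norm{\mQ}\,|\mP^\perp\mX|.\label{eq:c}
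\end{align}
If Assumption~\ref{asmp:dt} also holds, then $|\hat{\mL}-\bar{\mL}|$ and $|\hat{\mQ}-\bar{\mQ}|$ tend to zero as $\Delta t\to0$ and $n\to N$.
\end{theorem}

\begin{proof}
In either method $\mA=\mI$ and $\sigma(\mB)>0$, so by Theorem~\ref{thm:main}(ii) the output $\hat{\mD}$ is unique and solves \eqref{eq:P}. Thus $\hat{\mD}\mB$ is the orthogonal projection of $\mC$ onto the subspace $\{\mD\mB:\mD\T=\pm\mD\}$. For any admissible $\bar{\mD}$, the projection of $\mC-\bar{\mD}\mB$ is then $(\hat{\mD}-\bar{\mD})\mB$, so that
\[
\sigma(\mB)\,|\hat{\mD}-\bar{\mD}|\leq|(\hat{\mD}-\bar{\mD})\mB|\leq|\mC-\bar{\mD}\mB|.
\]
The intrusive operators are admissible. Using $\dot{\mX}=\mL\mG$ in the noncanonical case and $\nabla f(\mX)=\mJ\T\dot{\mX}-\mQ\mX$ in the canonical case, their residuals are
\begin{align*}
\mC-\bar{\mL}\mB&=\mU\T\left[(\mX_t-\dot{\mX})+\mL\mP^\perp\mG\right],\\
\mC-\bar{\mQ}\mB&=\mU\T\left[\mJ\T\mP(\mX_t-\dot{\mX})-\mJ\T\mP^\perp\dot{\mX}+\mQ\mP^\perp\mX\right],
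\end{align*}
and the triangle inequality gives \eqref{eq:nc} and \eqref{eq:c}.

For the limit, note that $\sigma(\mG),\sigma(\mX)\geq\gamma\sqrt{n_s}$ for some $\gamma>0$ and all small $\Delta t$. This is immediate for fixed snapshots. Under refinement, $n_s^{-1}\mG\mG\T$ converges to $T^{-1}\int_0^T\nabla H(\bb{x})\nabla H(\bb{x})\T\,dt$. By continuity, a null vector of this positive semidefinite matrix is orthogonal to $\nabla H(\bb{x}(t))$ for every $t\in[0,T]$, and so vanishes by Assumption~\ref{asmp:rank}. The same reasoning applies to $\mX$. Since the columns of $\mG,\mX,\dot{\mX}$ are uniformly bounded, division by $\sqrt{n_s}$ shows that both errors are $O(\delta+\lVert\mP^\perp\rVert)$, which proves the claim.
\end{proof}

\begin{remark}
A cotangent lift basis \cite{PM}, as assumed in \cite[Theorem 4.5]{GT}, satisfies $\mU\T\mJ=\hat{\mJ}\mU\T$. In that case $\mU\T\mJ\T\mP^\perp=\zero$, and the term $|\mP^\perp\dot{\mX}|$ may be deleted from \eqref{eq:c}. For $n<N$, the bounds guarantee accuracy only when the projection errors are small relative to $\sigma(\mB)$, in agreement with the findings of \cite{Ret} for unconstrained OpInf.
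\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

The linear system of Hamiltonian OpInf is the normal equation of a pair of matrix equations, and the parallelogram law splits the residual of this pair into the constrained objective and a penalty on the inadmissible part of the unknown. This proves the equivalence theorem of \cite{GT} and settles the meaning of its uniqueness clause, after which convergence reduces to evaluating one residual for each method. It would be natural to examine whether the same splitting shortens the analysis of the symmetry-constrained tensor problems which arise in parametric Hamiltonian OpInf \cite{VMG}.

\section*{Appendix: Uniqueness in the Skew-Symmetric Case}

\begin{proof}[Proof of Proposition~\ref{prop:skew}]
By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:ls}, all solutions of \eqref{eq:P} give the same product $\mA\mD\mB$. The objective depends only on this product, so uniqueness holds exactly when no nonzero skew-symmetric $\mE$ satisfies $\mA\mE\mB=\zero$.

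Suppose one of the three conditions fails. Then there are linearly independent vectors $\bb{u},\bb{v}$ such that both lie in $\ker\mA$, or both lie in $\ker\mB\T$, or $\bb{v}$ lies in both kernels. In each case $\mE=\bb{u}\bb{v}\T-\bb{v}\bb{u}\T$ is nonzero and
\[
\mA\mE\mB=(\mA\bb{u})(\mB\T\bb{v})\T-(\mA\bb{v})(\mB\T\bb{u})\T=\zero.
\]

Conversely, the three conditions say that $\mathcal{A}=\ran\mA\T$ and $\mathcal{B}=\ran\mB$ have codimension at most one and together span $\mathbb{R}^N$. Their intersection then has codimension at most one in each of them. Hence $\mathbb{R}^N$ is spanned by a basis of $\mathcal{A}\cap\mathcal{B}$, at most one further vector of $\mathcal{A}$, and at most one further vector of $\mathcal{B}$. Any two distinct members of this spanning set can be labeled $\bb{a}\in\mathcal{A}$ and $\bb{b}\in\mathcal{B}$, and $\mA\mE\mB=\zero$ gives $\bb{a}\T\mE\bb{b}=0$. If $\mE$ is skew-symmetric, its bilinear form also vanishes on the reversed pairs and on pairs of equal vectors. Therefore $\mE=\zero$.
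\end{proof}

\end{document}
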